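# Partial Invariance with Few Children: One Child Gives the Rate $n^{-1/10}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification in an unlabeled test environment is difficult when the mechanism that generates the label has changed. The discrete invariant matching property (dIMP) of Goddard and Xiang recovers the $L$ test class probabilities from the conditional means of $L-1$ invariant children. For fewer children, they propose fitting a multinomial logistic model, without a guarantee. We ask what the missing children cost when the children's means are linear in $d$ features. For one child and any $L\ge3$, the minimax excess test risk is of exact order $n^{-1/10}$ if the class coefficients are affinely independent, and it does not tend to zero otherwise. The exponent depends on neither $L$ nor $d$: it comes from the error term of Simpson's rule. For $k$ children with generic coefficients, consistent classification is possible exactly when $k\ge(L-1)/d$, and the rate $n^{-1/2}$ is attainable exactly when $k\ge\max\{2,\,2(L-1)/(d+1)\}$. Least squares attains these rates without logarithmic factors.

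## 1 Introduction and Problem Formulation

A classifier trained in several environments is often deployed in a new one, where labels are unavailable and are generated differently. Let $Y^e\in[1:L]$, with $L\ge3$, be the label in environment $e$. Let $X_S^e\in\mathbb R^d$ be the features used for prediction, and let $X_C^e\in\mathbb R^k$ collect $k$ children of the label. Labels are observed in the training environments. In the test environment $t$, we observe only $n$ independent copies of $(X_S^t,X_C^t)$.

Invariant causal prediction [2] requires $\mathsf P(Y^e\mid X_S^e)$ to be the same in all environments. Goddard and Xiang [1] replace this by the dIMP, under which the means
$$v_y(x):=\mathsf E[X_C^e\mid X_S^e=x,\,Y^e=y]$$
do not depend on $e$. It follows that
$$\mathsf E[X_C^t\mid X_S^t=x]=\sum_{y=1}^L v_y(x)\,\mathsf P(Y^t=y\mid X_S^t=x).\tag{1}$$
The left side can be estimated without test labels. When $k=L-1$, equation (1) and the normalization of the probabilities form a square system. The guarantees in [1] assume that its matrix $V(x)$ is invertible.

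A label with many classes may have far fewer than $L-1$ invariant children. For this case, [1, Section 4.2.1] suggests a heuristic, the dIMPparm-Classifier, which fits (1) by least squares under a multinomial logistic model. It is tested there on a single child with linear means. We take linear means $v_y(x)=\beta_yx$, with $\beta_y\in\mathbb R^{k\times d}$, and ask the following question.

**What does it cost to replace children by a logistic model?** The answer depends on the low-degree solutions of the homogeneous version of (1).

**Definition 1 (Relation).** A *relation* is a nonzero vector $f=(f_1,\dots,f_L)$ of polynomials in $x$ such that
$$\sum_y f_y\equiv0\qquad\text{and}\qquad\sum_y f_yv_y\equiv0 .$$
It is *constant* if all $f_y$ are constants, and *linear* if all $f_y$ are linear forms.

**Remark 1.** There is no constant relation exactly when $\beta_1,\dots,\beta_L$ are affinely independent. Multiplying a constant relation by $x_1$ gives a linear one.

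We prove the following for Lebesgue-almost every $\beta=(\beta_1,\dots,\beta_L)$.

| Children and features | Minimax excess test risk |
|---|---|
| $kd<L-1$ | bounded away from zero |
| $k=1$ and $d\ge L-1$ | exactly of order $n^{-1/10}$ |
| $k\ge2$ and $L-1\le k(d+1)/2$ | exactly of order $n^{-1/2}$ |
| $k\ge2$ and $k(d+1)/2<L-1\le kd$ | polynomial, and no faster than $n^{-1/6}$ |

The main result is Theorem 1, which settles the one-child problem for every $\beta$. We do not determine the exact exponent in the last row. Section 2 exhibits the cancellation behind the slow rate, Section 3 gives the stability inequalities, and Section 4 turns them into risk bounds. Proofs are in the appendix.

### 1.1 Test Risk under the Logistic Model

Let $\theta=(b_y,a_y)_{y\in[1:L]}$ consist of intercepts $b_y\in\mathbb R$ and slopes $a_y\in\mathbb R^d$. Define
$$D_\theta(x):=\sum_ye^{b_y+a_y^\top x},\qquad U_y(x;\theta):=\frac{e^{b_y+a_y^\top x}}{D_\theta(x)},\qquad \psi_\theta(x):=\sum_yv_y(x)U_y(x;\theta).$$
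A common shift of all $(b_y,a_y)$ leaves $U$ unchanged. We therefore fix $K>\log L$ and take
$$\Theta:=\Big\{\theta:\ \sum_y(b_y,a_y)=0,\ \|\theta\|_\infty\le K\Big\}.$$

**Assumption 1.** The test environment satisfies the following.

1. $X_S^t\sim\mu$, where $\mu$ has a Lebesgue density and bounded support.
2. $\mathsf P(Y^t=y\mid X_S^t=x)=U_y(x;\theta)$ for an unknown $\theta\in\Theta$.
3. $\mathsf E[X_C^t\mid X_S^t=x,Y^t=y]=\beta_yx$ and $\mathsf E[\|X_C^t\|^2\mid X_S^t]\le M^2$. Here $M$ is a fixed constant larger than $2k\max_y\sup_{x\in\operatorname{supp}\mu}\|\beta_yx\|$.

As in [1], a classifier $h$ is a function of $X_S$, with test risk $\mathsf R^t(h)=\mathsf P(h(X_S^t)\ne Y^t)$. Its excess risk is $\operatorname{Ex}(h):=\mathsf R^t(h)-\inf_{h'}\mathsf R^t(h')$. For $\Theta_0\subseteq\Theta$, let
$$\mathfrak R_n(\Theta_0):=\inf_{\widehat h}\ \sup\ \mathsf E\operatorname{Ex}(\widehat h),\qquad \mathfrak R_n:=\mathfrak R_n(\Theta).$$
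The supremum is over all laws satisfying Assumption 1 with $\theta\in\Theta_0$. The infimum is over all procedures that use the $n$ unlabeled test samples and know $\beta$ and $\mu$. Our upper bounds do not use $\mu$, and they allow $\beta$ to be estimated from the training data.

### 1.2 Notation

The pair $(C,S)$ is given throughout. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $e_j$ for a standard basis vector. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $(L,d,k,\beta,\mu,K,M)$ and on $\Theta_0$, but not on $n$ or $\theta$.

### 1.3 Related Works

The dIMP extends the invariant matching property of [3] to classification. Equation (1) is a conditional version of the moment equations used under label shift [4], and it also appears under sparse joint shift [5, 6]. The identification results in [1, 4, 5, 6] all use a full-rank condition. Our system can have rank two at every $x$, however large $L$ is.

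The function $\psi_\theta$ is the regression function of a softmax-gated mixture of linear experts. Identification of such mixtures from the whole conditional law is classical [7]. The closest work on the regression function is by Nguyen, Ho and Rinaldo [8]. They obtain the rate $\sqrt{\log n/n}$ for least squares and transfer it to the parameters under a strong identifiability condition. Linear experts violate that condition, and for unknown linear experts they report rates slower than any polynomial. Under the dIMP, the experts are learned in training and only the gate is unknown. We know of no earlier sharp uniform rate for this problem.

Our lower bounds follow the familiar principle that the first order at which two models differ governs the rate. It gives the rate $n^{-1/(4m-2)}$ for mixtures with $m$ components [9], and it is developed for weak-signal latent-variable models in [10]. What is particular to our problem is that this order is five for every number of classes.

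Comparing extreme exponential terms, as we do for Proposition 2, goes back to Teicher [11]. The count in Proposition 3 belongs to the maximal-rank theory of matrices of linear forms [12, 13]. We claim no novelty for that count, and we include a short proof of the case we need.

## 2 Where Does the Exponent Come From? A Motivating Example

Take one child and $L=3$. Let $u_y:=v_y-(v_1+v_2+v_3)/3$, and define the linear forms
$$\delta_1:=u_2-u_3,\qquad\delta_2:=u_3-u_1,\qquad\delta_3:=u_1-u_2 .$$
Consider two test environments whose logits are $\tau\delta_y(x)$ and $-\tau\delta_y(x)$, for a small $\tau>0$. They rank the classes in opposite orders, and their class probabilities differ at order $\tau$.

Write $\psi_\pm$ and $D_\pm$ for their regression functions and denominators. Since $\delta_1-\delta_2=-3u_3$, and likewise cyclically,
$$D_+D_-(\psi_+-\psi_-)=\sum_{y,j}(u_y-u_j)e^{\tau(\delta_y-\delta_j)}=-2\sum_y\delta_y\sinh(3\tau u_y).$$
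Put $A_i:=\sum_y\delta_yu_y^i$. Direct expansion gives $A_0=A_1=0$ and $A_2=-\delta_1\delta_2\delta_3$. Because the $u_y$ sum to zero, they are the roots of a cubic of the form $u^3=\kappa u+u_1u_2u_3$. Hence $A_3=0$ and $A_5=u_1u_2u_3A_2$. We obtain
$$\psi_+-\psi_-=\frac9{20}\,\tau^5\prod_{y=1}^3u_y\delta_y+O(\tau^7).\tag{2}$$
So the child's mean separates the two environments only at order $\tau^5$. For a binary child, detecting this difference takes about $\tau^{-10}$ samples.

### 2.1 Variation 1: More classes

Suppose that the classes split into three groups, each of total probability $1/3$ at $x=0$, and that classes in the same group share a slope. Each group then acts as one class whose mean is the weighted average of its $v_y$. Thus (2) holds with these three averages, and the same cancellation occurs for every $L\ge3$.

### 2.2 Variation 2: A second child

Return to $L=3$ and add a child with means $\tilde v_y$. Its two regression functions differ by $\frac{2\tau}3\sum_y\delta_y\tilde v_y+O(\tau^3)$, and $\sum_y\delta_y\tilde v_y=\pm\det V(x)$. The second child therefore detects the change at first order, unless this determinant vanishes identically.

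## 3 Conditions for Stable Identification

With more classes there are more parameters, so one might expect cancellations of higher order than (2). Our central inequality rules them out.

**Proposition 1.** Let $k=1$, and let $\beta_1,\dots,\beta_L$ be affinely independent. Then
$$\|\theta-\theta'\|^5\lesssim\|\psi_\theta-\psi_{\theta'}\|_\mu\qquad\text{for all }\theta,\theta'\in\Theta.$$

**Remark 2.** The proof turns agreement of $\psi_\theta$ and $\psi_{\theta'}$ into exactness of a quadrature rule on an interval, with nodes at the two endpoints and at zero. No such rule integrates all quartics exactly unless the interval has length zero. Simpson's rule does integrate all cubics, and it corresponds to the example in Section 2.

The next result applies to any number of children. For $\gamma>0$, let $\Theta_\gamma$ be the set of $\theta\in\Theta$ with $\|a_y-a_j\|\ge\gamma$ for all $y\ne j$.

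**Proposition 2.** Consider the inequality
$$\|\theta-\theta'\|^q\lesssim\|\psi_\theta-\psi_{\theta'}\|_\mu.\tag{3}$$

1. If there is no constant relation, (3) holds on $\Theta$ for some finite $q\ge1$.
2. If there is no linear relation, (3) holds on $\Theta$ with $q=1$.
3. If every three of the $\beta_y$ are affinely independent, (3) holds on $\Theta_\gamma$ with $q=1$.

Each hypothesis is a rank condition on $\beta$, so it concerns only the training environments. For generic coefficients, the first two reduce to counting.

**Proposition 3.** For Lebesgue-almost every $\beta$:

1. there is no constant relation if and only if $kd\ge L-1$;
2. there is no linear relation if and only if $k\ge2$ and $k(d+1)\ge2(L-1)$.

When $k=1$, a linear relation exists for every $\beta$.

## 4 Methods and Analysis

We analyze the dIMPparm-Classifier of [1], with the observed children used in place of a first-stage regression estimate.

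**Algorithm 1.** The inputs are the unlabeled test sample, an estimate $\widehat\beta$ computed from the training data, and a compact set $\Theta_0\subseteq\Theta$ (by default $\Theta$).

1. Form $\widehat\psi_\vartheta(x):=\sum_y\widehat\beta_yx\,U_y(x;\vartheta)$.
2. Compute a global minimizer $\widehat\theta$ of $\sum_{i=1}^n\|X^t_{C,i}-\widehat\psi_\vartheta(X^t_{S,i})\|^2$ over $\vartheta\in\Theta_0$.
3. Return $\widehat h(x):=\arg\max_yU_y(x;\widehat\theta)$.

### 4.1 Finite-Sample Analysis

**Proposition 4.** Suppose that Assumption 1 holds with $\theta\in\Theta_0$, and that (3) holds on $\Theta_0$ with exponent $q\ge1$. Then
$$\mathsf E\operatorname{Ex}(\widehat h)\lesssim\mathsf E\|\widehat\theta-\theta\|\lesssim\Big(\frac1n+\mathsf E\|\widehat\beta-\beta\|^2\Big)^{1/(2q)}.$$

The first term is the price of the finite test sample, and the second is the training error. Any $\widehat\beta$ with mean squared error $O(1/n)$ gives the same rate as the true $\beta$.

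### 4.2 Minimax Risk Bounds

**Theorem 1 (One child).** Let $k=1$ and $L\ge3$.

1. If $\beta_1,\dots,\beta_L$ are affinely independent, then $\mathfrak R_n\asymp n^{-1/10}$, and Algorithm 1 attains this rate.
2. Otherwise, $\mathfrak R_n\asymp1$.

Both lower bounds hold for a binary child whose entire mechanism is invariant and known.

Thus one child can replace $L-1$ children, but reaching excess risk $\varepsilon$ then requires of order $\varepsilon^{-10}$ test samples in the worst case. Neither additional features nor unlimited training data improve the exponent.

**Theorem 2 (Any number of children).**

1. If there is a constant relation, then $\mathfrak R_n\asymp1$.
2. If there is no linear relation, then $\mathfrak R_n\asymp n^{-1/2}$.
3. In the remaining case, $n^{-1/6}\lesssim\mathfrak R_n\lesssim n^{-c}$ for some $c>0$.

Algorithm 1 attains the upper bounds.

In particular, no coefficients give a minimax rate strictly between $n^{-1/2}$ and $n^{-1/6}$. Combining Theorem 2 with Proposition 3 gives the exact number of children needed.

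**Corollary 1.** For Lebesgue-almost every $\beta$,
$$\mathfrak R_n\to0\iff k\ge\frac{L-1}d,\qquad\qquad \mathfrak R_n\asymp n^{-1/2}\iff k\ge\max\Big\{2,\frac{2(L-1)}{d+1}\Big\}.$$

For example, when $d\ge L-1$, a second generic child improves the rate from $n^{-1/10}$ to $n^{-1/2}$.

**Remark 3.** The dIMP constrains only conditional means, and the rates above are minimax over that class. For $k\ge2$, our lower bounds use children that are dependent given $(X_S,Y)$. Extra assumptions, such as conditionally independent children or additive noise with a known law, can supply information beyond (1).

### 4.3 Two Variations: Separated Slopes and No Intercepts

The hard instances in Theorem 1 have nearly equal slopes. They also use intercepts when $L>3$, whereas the simulations in [1] have none. We now restrict each feature in turn. Let $\Theta^\circ:=\{\theta\in\Theta:b=0\}$.

**Proposition 5.** Let $k=1$.

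1. If every three of the $\beta_y$ are affinely independent, then $\mathfrak R_n(\Theta_\gamma)\lesssim n^{-1/2}$.
2. If all the $\beta_y$ are affinely independent, then $n^{-1/6}\lesssim\mathfrak R_n(\Theta^\circ)\lesssim n^{-1/10}$. The upper bound is sharp when $3$ divides $L$.
3. For any $d\ge1$ and almost every $\beta$, there is $c>0$ such that
$$n^{-1/(4r+2)}\lesssim\mathfrak R_n(\Theta^\circ)\lesssim n^{-c},\qquad r:=\lfloor(L-2)/d\rfloor .$$

The hypothesis of part 1 holds generically as soon as $d\ge2$, for any $L$. Part 3 shows that without intercepts one generic child always suffices for consistency, although the rate deteriorates as $L/d$ grows.

## 5 Conclusion and Discussion

We have determined when a logistic label model can stand in for missing invariant children with linear means. With one child, the minimax rate is $n^{-1/10}$ whenever uniform consistency is possible. With several children, two rank conditions on the training coefficients decide consistency and the parametric rate. The analysis is theoretical, and we report no experiments.

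Two exponents remain undetermined: the one in the last row of the table, and the intercept-free exponent outside the sharp case of Proposition 5. Algorithm 1 also requires a global minimizer of a nonconvex objective, and we have not studied the cost of computing it.

## References

[1] A. Goddard and Y. Xiang, "Partial invariance for classification under structural causal models," arXiv:2611.02254, 2026.

[2] J. Peters, P. Bühlmann and N. Meinshausen, "Causal inference by using invariant prediction: identification and confidence intervals," *J. R. Stat. Soc. B*, 2016.

[3] K. Du and Y. Xiang, "Learning invariant representations under general interventions on the response," *IEEE J. Sel. Areas Inf. Theory*, 2023.

[4] Z. Lipton, Y.-X. Wang and A. Smola, "Detecting and correcting for label shift with black box predictors," *ICML*, 2018.

[5] L. Chen, M. Zaharia and J. Zou, "Estimating and explaining model performance when both covariates and labels shift," *NeurIPS*, 2022.

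[6] D. Tasche, "Sparse joint shift in multinomial classification," arXiv:2303.16971, 2023.

[7] W. Jiang and M. Tanner, "On the identifiability of mixtures-of-experts," *Neural Networks*, 1999.

[8] H. Nguyen, N. Ho and A. Rinaldo, "On least square estimation in softmax gating mixture of experts," *ICML*, 2024.

[9] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, 2018.

[10] A. Balanov, T. Bendory and D. Edidin, "Sample complexity of weak-signal latent-variable models," arXiv:2610.24770, 2026.

[11] H. Teicher, "Identifiability of finite mixtures," *Ann. Math. Statist.*, 1963.

[12] P. Ellia and A. Hirschowitz, "Voie ouest I: génération de certains fibrés sur les espaces projectifs et application," *J. Algebraic Geom.*, 1992.

[13] I. Coskun, J. Huizenga and G. Smith, "Stability and cohomology of kernel bundles on projective space," arXiv:2204.10247, 2022.

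[14] E. Bierstone and P. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, 1988.

## A Proofs

### A.1 A Comparison of Norms

Fix a closed cube $Q$ whose interior contains the origin and the support of $\mu$. We use the identity
$$D_\theta D_{\theta'}(\psi_\theta-\psi_{\theta'})=\sum_{y,j}e^{b_y+b'_j}\,(v_y-v_j)(x)\,e^{(a_y+a'_j)^\top x}.\tag{4}$$
Since $\mu$ has a density, a real analytic function on $\mathbb R^d$ that vanishes $\mu$-almost everywhere vanishes identically.

**Lemma 1.** For each fixed integer $r$, we have $\|\psi_\theta-\psi_{\theta'}\|_{C^r(Q)}\lesssim\|\psi_\theta-\psi_{\theta'}\|_\mu$ for all $\theta,\theta'\in\Theta$.

*Proof.* Let $F$ be a component of (4). For each coordinate $i$, it satisfies $P_i(\partial_i)F=0$, where
$$P_i(u):=\prod_{y,j}(u-a_{yi}-a'_{ji})^2$$
is monic of degree $2L^2$. For $0\le l<2L^2$, let $\phi_{i,l}$ solve this ordinary differential equation with initial data $\phi_{i,l}^{(l')}(0)=\mathbf 1_{l=l'}$, $0\le l'<2L^2$. Expanding in one variable at a time gives
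$$F(x)=\sum_{J\in\{0,\dots,2L^2-1\}^d}\partial^JF(0)\prod_{i=1}^d\phi_{i,J_i}(x_i).$$

These products are analytic and linearly independent, so their Gram matrix in $L^2(\mu)$ is positive definite. They depend continuously on $(\theta,\theta')$ in $C^r(Q)$, also when roots of $P_i$ coincide. By compactness, the smallest eigenvalue of the Gram matrix is bounded below. Hence
$$\|F\|_{C^r(Q)}\lesssim\max_J|\partial^JF(0)|\lesssim\|F\|_\mu .$$
Finally, $D_\theta D_{\theta'}$ and its reciprocal are uniformly bounded in $C^r(Q)$. ∎

### A.2 Proof of Proposition 1

We first treat a normal form. For a probability vector $w$, an $L\times L$ matrix $B$ and $z\in\mathbb R^L$, let
$$N_B(z):=\sum_yz_ye^{(Bz)_y},\qquad D_B(z):=\sum_yw_ye^{(Bz)_y},\qquad\Psi_B:=N_B/D_B .$$
Since $D_B(0)=1$, each Taylor coefficient of $\Psi_B$ at zero is a polynomial in $(B,w)$.

**Lemma 2.** Let $B$ and $B'$ have zero diagonal and entries bounded by $K_0$. Suppose that the Taylor coefficients of $\Psi_B-\Psi_{B'}$ at zero of degree at most six are bounded by $\epsilon$ in absolute value. Then $\max_{y,j}|B_{yj}-B'_{yj}|^5=O(\epsilon)$, with a constant depending only on $L$ and $K_0$.

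*Proof.* We may assume $\epsilon\le1$ and $B\ne B'$. Primes denote quantities computed from $B'$.

**Step 1: the quadratic terms.** Put $m:=B^\top w$ and $\Sigma:=B+B^\top$. The quadratic part of $\Psi_B$ is $z^\top Bz-(\sum_yz_y)\,m^\top z$. The coefficient of $z_y^2$ is $-m_y$, and for $y\neq j$ that of $z_yz_j$ is $\Sigma_{yj}-m_y-m_j$. Therefore
$$m-m'=O(\epsilon),\qquad\Sigma-\Sigma'=O(\epsilon).\tag{5}$$

**Step 2: a line on which both functions vanish.** Relabel the classes so that
$$\eta:=\max_{y,j}|B_{yj}-B'_{yj}|=|p-p'|,\qquad p:=B_{12},\quad p':=B'_{12}.$$
On the line $z=\tau(e_1-e_2)$,
$$N_B=\tau\big(e^{-p\tau}-e^{B_{21}\tau}\big),\qquad D_B=1+(m_1-m_2)\tau+O(\tau^2).$$
So the coefficient of $\tau^3$ in $\Psi_B$ is $\Sigma_{12}\,(p-\Sigma_{12}/2+m_1-m_2)$. Comparing with $B'$ and using (5) gives $|\Sigma_{12}|\,\eta=O(\epsilon)$.

Let $E:=\Sigma_{12}\,e_2e_1^\top$, and let $P(B)$ be any Taylor coefficient of $\Psi_B$ of degree at most six. The second derivatives of $P$ are bounded on bounded sets, so
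$$\big|P(B-E)-P(B'-E)-P(B)+P(B')\big|=O(|\Sigma_{12}|\,\eta)=O(\epsilon).$$
Thus the pair $(B-E,\,B'-E)$ satisfies the hypothesis with $O(\epsilon)$ in place of $\epsilon$. This remains true if we also subtract $\Sigma'_{12}-\Sigma_{12}=O(\epsilon)$ from the $(2,1)$ entry of the second matrix.

Neither change affects $p$ or $p'$, and (5) applies to the new pair. It therefore suffices to bound $|p-p'|$ when
$$B_{21}=-p,\qquad B'_{21}=-p'.$$
In this case $N_B$ and $N_{B'}$ both vanish on the line.

**Step 3: the gradient along the line.** Define $\lambda_j:=p+B_{j1}-B_{j2}$ and $\nu_j:=B_{1j}-B_{2j}$. On the line, $\partial_j\Psi_B=\partial_jN_B/D_B$. Computing the derivative gives
$$G_j(\tau):=\partial_j\Psi_B\big(\tau(e_1-e_2)\big)=\frac{e^{-p\tau}}{D_B}\big(e^{\lambda_j\tau}+\nu_j\tau\big).$$
For $j=1$ we have $\lambda_1=0$ and $\nu_1=p$, so the last factor is $1+p\tau$.

The coefficients of $G_j-G_j'$ up to $\tau^5$ are $O(\epsilon)$. The same then holds for $G_jG_1'-G_j'G_1$. Multiplying by $e^{(p+p')\tau}D_BD_{B'}$, it also holds for
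$$\big(e^{\lambda_j\tau}+\nu_j\tau\big)(1+p'\tau)-\big(e^{\lambda'_j\tau}+\nu'_j\tau\big)(1+p\tau).\tag{6}$$

**Step 4: the quadrature rule.** Fix $j$, and write $\lambda,\lambda'$ for $\lambda_j,\lambda_j'$. For a polynomial $\phi$, let
$$\Lambda(\phi):=\int_{\lambda'}^{\lambda}\phi(u)\,du+p'\phi(\lambda)-p\,\phi(\lambda').$$
For $i=2,3,4$, the coefficient of $\tau^{i+1}$ in (6) is $\Lambda(u^i)/i!$. Hence $\Lambda(u^i)=O(\epsilon)$ for these $i$.

Take $\phi(u)=u^2(\lambda-u)(u-\lambda')$. It is a combination of $u^2,u^3,u^4$ with bounded coefficients, and it vanishes at $\lambda$ and $\lambda'$. Therefore
$$O(\epsilon)=|\Lambda(\phi)|=\frac{|\lambda-\lambda'|^5}{120}+\frac{(\lambda+\lambda')^2\,|\lambda-\lambda'|^3}{24}.$$
Both terms are nonnegative, so $\lambda_j-\lambda'_j=O(\epsilon^{1/5})$ for every $j$.

**Step 5: averaging.** By definition, $\sum_jw_j\lambda_j=p+m_1-m_2$. Step 4 and (5) now give $\eta=|p-p'|=O(\epsilon^{1/5})$. ∎

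*Proof of Proposition 1.* Let $\epsilon:=\|\psi_\theta-\psi_{\theta'}\|_\mu$. By Lemma 1, the Taylor coefficients of $\psi_\theta-\psi_{\theta'}$ at zero of degree at most six are $O(\epsilon)$.

Put $w:=U(0;\theta)$ and $w':=U(0;\theta')$. Their entries are bounded away from zero. The linear part of $\psi_\theta$ is $\sum_yw_y\beta_yx$, so affine independence gives $w-w'=O(\epsilon)$ and hence $b-b'=O(\epsilon)$. Replacing $b'$ by $b$ changes the Taylor coefficients by $O(\epsilon)$. In bounding the slopes, we may thus assume $w'=w$.

Affine independence also makes the linear map $(x,s)\mapsto(v_y(x)+s)_y$ from $\mathbb R^{d+1}$ to $\mathbb R^L$ surjective. Fix a linear right inverse and apply it to $(z_y/w_y)_y$. This gives uniformly bounded linear maps $T:\mathbb R^L\to\mathbb R^d$ and $s:\mathbb R^L\to\mathbb R$ such that
$$w_y\big(v_y(Tz)+s(z)\big)=z_y .$$
Let $B_{yj}:=(a_y-a_j)^\top Te_j$, which has zero diagonal. The difference $(Bz)_y-a_y^\top Tz$ does not depend on $y$, so
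$$\psi_\theta(Tz)+s(z)=\Psi_B(z).$$
The same identity holds for $\theta'$ and the corresponding $B'$.

Lemma 2 gives $B-B'=O(\epsilon^{1/5})$. Since $\sum_ya_y=0$, we have $a_y^\top Te_j=B_{yj}-L^{-1}\sum_{l}B_{lj}$. It follows that $(a_y-a'_y)^\top T=O(\epsilon^{1/5})$ for every $y$.

Adding a kernel vector to one column of a right inverse gives another right inverse. So we can fix finitely many right inverses whose ranges together span $\mathbb R^{d+1}$. Applying the last bound to each of them gives $a_y-a_y'=O(\epsilon^{1/5})$. Since $\epsilon$ is bounded, $\|\theta-\theta'\|^5\lesssim\epsilon$. ∎

### A.3 Proof of Proposition 2

Order $\mathbb R^d$ lexicographically. Given $\theta$, use a common shift of the logits to write $U_y\propto w_ye^{a_y^\top x}$, where the smallest slope is $0$ and the numbers $\pi_y:=w_y\mathbf 1_{a_y=0}$ sum to one.

Suppose that $H=\sum_sc_s(x)e^{s^\top x}$ is a nonzero finite sum whose coefficients are $\mathbb R^L$-valued polynomials, and that
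$$\sum_y(v_y-\psi_\theta)H_y\equiv0.\tag{7}$$
Let $s$ be its smallest frequency with $c:=c_s\ne0$. Clearing the denominator in (7) gives $\sum_{y,j}w_j(v_y-v_j)e^{a_j^\top x}H_y\equiv0$. Exponentials with distinct frequencies are linearly independent over the polynomials. The coefficient of $e^{s^\top x}$ therefore vanishes, that is, $\sum_{y,j}\pi_j(v_y-v_j)c_y\equiv0$. Consequently,
$$f:=c-\Big(\sum_yc_y\Big)\pi$$
is either zero or a relation. It is nonzero if $\sum_yc_y\equiv0$, or if $c$ vanishes on the support of $\pi$. We apply this observation twice.

**Failure of injectivity.** Suppose $\psi_\theta=\psi_{\theta'}$ with $\theta\ne\theta'$. Normalize both as above and take
$$H_y:=w_ye^{a_y^\top x}-w'_ye^{(a'_y)^\top x}.$$
Then $H\ne0$ and (7) holds. If $s=0$, then $c=\pi-\pi'$ sums to zero. If $s>0$, then $\pi=\pi'$, so $H$, and hence $c$, vanishes on the support of $\pi$. In both cases $f$ is a constant relation. If $\theta,\theta'\in\Theta_\gamma$, then $\pi$ has one nonzero entry and $c$ has at most two, so $f$ involves at most three classes.

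**Failure of the derivative to be injective.** Suppose the derivative of $\theta\mapsto\psi_\theta$ vanishes in a nonzero direction $(\dot b,\dot a)$ with $\sum_y(\dot b_y,\dot a_y)=0$. The functions $\ell_y:=\dot b_y+\dot a_y^\top x$ are not all equal. So
$$H_y:=\Big(\ell_y-\sum_j\pi_j\ell_j\Big)w_ye^{a_y^\top x}$$
defines a nonzero $H$ satisfying (7). If $s=0$, then $c$ sums to zero. If $s>0$, then $c$ vanishes on the support of $\pi$.

Thus $f$ is a relation of degree at most one. Its nonzero homogeneous parts are relations, so a linear relation exists by Remark 1. If $\theta\in\Theta_\gamma$, then $f$ involves only two classes, which forces their $\beta_y$ to be equal.

**Conclusion.** Under the hypothesis of part 2 or part 3, the map $\theta\mapsto\psi_\theta\in L^2(\mu)$ is smooth, is injective on the relevant compact set, and has an injective derivative there. If (3) failed with $q=1$, there would be a sequence of pairs along which $\|\psi_\theta-\psi_{\theta'}\|_\mu/\|\theta-\theta'\|\to0$. Pass to a subsequence along which $\theta$, $\theta'$ and their normalized difference converge. Distinct limits contradict injectivity. Equal limits give a direction in which the derivative vanishes.

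For part 1, we use the Łojasiewicz inequality [14, Theorem 6.4] in the following form. If $F$ and $G$ are real analytic near a compact polytope, and $G$ vanishes at every zero of $F$ in the polytope, then $|G|^q\lesssim|F|$ there for some $q\ge1$. By injectivity, this applies on $\Theta\times\Theta$ to $F=\|\psi_\theta-\psi_{\theta'}\|_\mu^2$ and $G=\|\theta-\theta'\|^2$. Here $F$ is analytic because $\mu$ has bounded support. ∎

### A.4 Proof of Proposition 3

Let $W(x)$ be the $k\times\ell$ matrix of linear forms with columns $v_y-v_L$, where $\ell=L-1$. Relations correspond to nonzero solutions of $Wf\equiv0$. For constant $f$, this is a generic system of $kd$ equations in $\ell$ unknowns, which proves part 1.

For linear $f$, there are $d\ell$ unknowns and $kd(d+1)/2$ equations. So a nonzero solution exists whenever $2\ell>k(d+1)$. If $k=1$, then $(W_2,-W_1,0,\dots,0)$ is a solution. Should this vector be zero, $x_1e_1$ is a solution instead.

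For the converse, the absence of linear solutions is the nonvanishing of some minor, and it is preserved by deleting columns. It therefore suffices to find, for each $k\ge2$, one matrix with $\ell=\lfloor k(d+1)/2\rfloor$ columns and no nonzero linear solution. Block-diagonal sums reduce this to $k\in\{2,3\}$.

We induct from $d$ to $d+2$. The case $d=0$ is vacuous, since there are no nonzero linear forms. For $d=1$, take $W=x_1I_k$.

Given the claim for $d$, choose a generic $W$, with rows $W^{(c)}$, and generic row vectors $u_1,\dots,u_k\in\mathbb R^\ell$. The spaces
$$\mathcal N_c:=\{h\in\mathbb R^\ell:\ W^{(c)}(x)h\equiv0,\ u_ch=0\}$$
are generic of codimension $d+1$. For $k=2$ they are zero. For $k=3$ each has dimension at most $\ell/3$, so their sum is direct.

Introduce new variables $\xi,\zeta$, and form the $k\times(\ell+k)$ matrix whose row $c$ is
$$\big(\,W^{(c)}(x)+\zeta u_c,\ \ (\xi-c\zeta)\,e_c^\top\big).$$
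Let $(f(x)+\xi h_1+\zeta h_2,\ g)$ be a linear solution. Setting $\xi=\zeta=0$ gives $f=0$. Setting $(\xi,\zeta)=(c,1)$ in row $c$ gives $ch_1+h_2\in\mathcal N_c$.

For $k=2$ these vectors are zero. For $k=3$ they are also zero, because the sum is direct and
$$(h_1+h_2)-2(2h_1+h_2)+(3h_1+h_2)=0.$$
Hence $h_1=h_2=0$, and then $g=0$. ∎

### A.5 Proof of Proposition 4

Write $X_i:=X^t_{S,i}$ and $\xi_i:=X^t_{C,i}-\psi_\theta(X_i)$. By (1), $\mathsf E[\xi_i\mid X_i]=0$, and $\mathsf E\|\xi_i\|^2\le M^2$. Fix an integer $r>d/2$, so that point evaluations are uniformly bounded on the Sobolev space $H^r(Q)$. The random functionals
$$g\mapsto\frac1n\sum_i\xi_i^\top g(X_i),\qquad g\mapsto\frac1n\sum_ig(X_i)-\int g\,d\mu$$
act on $H^r(Q)^k$ and $H^r(Q)$, respectively. Each is an average of independent centered elements of a Hilbert space with bounded second moments. Their norms $Z_1,Z_2$ therefore satisfy $\mathsf EZ_1^2+\mathsf EZ_2^2\lesssim1/n$.

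Let $f:=\psi_{\widehat\theta}-\psi_\theta$, $\epsilon:=\|f\|_\mu$ and $\zeta:=\|\widehat\beta-\beta\|$. Lemma 1 gives $\|f\|_{C^r(Q)}\lesssim\epsilon$. Also, $\|\widehat\psi_\vartheta-\psi_\vartheta\|_{C^r(Q)}\lesssim\zeta$ uniformly in $\vartheta$.

Let $\|\cdot\|_n$ be the empirical $L^2$ norm. Minimality of $\widehat\theta$ gives
$$\|\widehat\psi_{\widehat\theta}-\psi_\theta\|_n^2\le\|\widehat\psi_\theta-\psi_\theta\|_n^2+\frac2n\sum_i\xi_i^\top(\widehat\psi_{\widehat\theta}-\widehat\psi_\theta)(X_i).$$
Hence $\|f\|_n^2\lesssim\zeta^2+Z_1(\epsilon+\zeta)$. Applying the second functional to $x\mapsto\|f(x)\|^2$ gives $\epsilon^2\le\|f\|_n^2+c_0Z_2\epsilon^2$ for a constant $c_0$.

On the event $c_0Z_2\le1/2$, these two inequalities imply $\epsilon^2\lesssim\zeta^2+Z_1^2$. The complementary event has probability $O(1/n)$, and $\epsilon$ is bounded. Thus $\mathsf E\epsilon^2\lesssim1/n+\mathsf E\zeta^2$.

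Finally, by (3),
$$\operatorname{Ex}(\widehat h)\le2\sup_{x\in Q}\max_y|U_y(x;\widehat\theta)-U_y(x;\theta)|\lesssim\|\widehat\theta-\theta\|\lesssim\epsilon^{1/q}.$$
Jensen's inequality completes the proof. ∎

### A.6 Proofs of Theorems 1 and 2

The nontrivial upper bounds follow from Propositions 1, 2 and 4. For the lower bounds, we use Le Cam's two-point method with one fixed child mechanism.

Let $u_0,\dots,u_k\in\mathbb R^k$ be the unit vertices of a regular simplex, so that $\sum_ju_j=0$ and $\sum_ju_ju_j^\top=\frac{k+1}kI$. In every environment, given $X_S=x$ and $Y=y$, let $X_C=Mu_j$ with probability $\rho_j(v_y(x))$, where
$$\rho_j(v):=\frac{1+k\,u_j^\top v/M}{k+1}.$$
These probabilities are at least $1/(2k+2)$, and the conditional mean is $v_y(x)$. For $k=1$ the child is binary.

Since $\rho_j$ is affine, $\mathsf P(X_C^t=Mu_j\mid X_S^t=x)=\rho_j(\psi_\theta(x))$. The laws $P_\theta$ of one test observation thus satisfy
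$$\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le\chi^2(P_\theta\,\|\,P_{\theta'})\lesssim\|\psi_\theta-\psi_{\theta'}\|_\mu^2.\tag{8}$$
The training distributions can be kept the same for all $\theta$.

**Lemma 3.** Fix $b$ and $a$, and suppose that $\theta_\tau:=(b,\tau a)\in\Theta_0$ for all small $|\tau|$. Suppose also that two classes attain $\max_yb_y$ and have different $a_y$. If $\|\psi_{\theta_\tau}-\psi_{\theta_{-\tau}}\|_\mu=O(|\tau|^q)$, then $\mathfrak R_n(\Theta_0)\gtrsim n^{-1/(2q)}$.

*Proof.* Call the two classes $1$ and $2$, and let $w:=U(0;\theta_0)$. Uniformly on $Q$,
$$U_y^\pm(x):=U_y(x;\theta_{\pm\tau})=w_y\Big(1\pm\tau\big(a_y-\textstyle\sum_jw_ja_j\big)^\top x\Big)+O(\tau^2).$$
In particular, $U_y^++U_y^-\le2w_1+O(\tau^2)$ for every $y$. For any classifier $h$ and small $\tau>0$, the two excess risks therefore sum to
$$\int\big(\max_yU_y^++\max_yU_y^--U_h^+-U_h^-\big)\,d\mu\ \ge\ \tau w_1\int|(a_1-a_2)^\top x|\,d\mu-O(\tau^2)\ \gtrsim\ \tau .$$

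Take $\tau=c\,n^{-1/(2q)}$ with $c$ small. By (8) and Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$. Integrating the last display against their common part shows that the two expected excess risks of any procedure sum to at least a constant times $\tau$. ∎

It remains to choose the pairs.

**A constant relation $f$.** Take the constant probability vectors $U_y^\pm=1/L\pm\tau f_y$, for a fixed small $\tau>0$. Both come from parameters in $\Theta$, and they have the same regression function. By (8), the data have the same law. The two excess risks of any classifier sum to $\tau(\max_yf_y-\min_yf_y)>0$. This proves Theorem 1(2) and Theorem 2(1).

**The rate $n^{-1/2}$.** Apply Lemma 3 with $b=0$, any nonzero centered $a$, and $q=1$. This proves Theorem 2(2).

**The rate $n^{-1/6}$.** Let $f_y=a_y^\top x$ be a linear relation, and take $b=0$. The $a_y$ sum to zero and are not all equal. The function $\psi_{\theta_\tau}-\psi_{\theta_{-\tau}}$ is odd in $\tau$, and its derivative at zero is $\frac2L\sum_yf_yv_y=0$. So Lemma 3 applies with $q=3$. This proves Theorem 2(3).

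**The rate $n^{-1/10}$.** Let $k=1$, and choose centered intercepts such that
$$w=\Big(\frac13,\ \frac13,\ \frac1{3(L-2)},\dots,\frac1{3(L-2)}\Big).$$
Their absolute values are at most $\log(L-2)<K$. Use the construction of Section 2.1 with the groups $\{1\}$, $\{2\}$ and $[3:L]$, and center the resulting slopes by a common shift.

Classes $1$ and $2$ have the largest intercept. Their slopes differ, because
$$\delta_1-\delta_2=v_1+v_2-\frac2{L-2}\sum_{y\ge3}v_y\ne0$$
by affine independence. By (2), Lemma 3 applies with $q=5$. This proves Theorem 1(1). ∎

### A.7 Proof of Proposition 5

Part 1 follows from Propositions 2(3) and 4.

The upper bound in part 2 follows from Theorem 1. The $n^{-1/6}$ construction above has $b=0$, and it applies because one child always has a linear relation. If $3$ divides $L$, the $n^{-1/10}$ construction also works with $b=0$ and three groups of equal size.

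For the upper bound in part 3, note that for almost every $\beta$ no nontrivial integer combination of the $\beta_y$ vanishes. Suppose $\psi_\theta=\psi_{\theta'}$ with $\theta,\theta'\in\Theta^\circ$. By (4), for every frequency $s$,
$$\sum_{(y,j):\,a_y+a'_j=s}(\beta_y-\beta_j)=0,\qquad\text{and hence}\qquad\sum_{(y,j):\,a_y+a'_j=s}(e_y-e_j)=0 .$$
It follows that
$$D_\theta D_{\theta'}\big(U(\cdot\,;\theta)-U(\cdot\,;\theta')\big)=\sum_{y,j}(e_y-e_j)e^{(a_y+a'_j)^\top x}\equiv0,$$
so $\theta=\theta'$. The Łojasiewicz inequality gives (3) on $\Theta^\circ$, and Proposition 4 gives a polynomial rate.

For the lower bound, define $\Gamma:\mathbb R^L\to\mathbb R^d$ by $\Gamma(u):=\sum_y\beta_y^\top e^{u_y}/\sum_ye^{u_y}$. Let $\Gamma_i$ be its homogeneous Taylor term of degree $i$. The unit sphere of $\{u:\sum_yu_y=0\}$ has dimension $L-2$. On this sphere, $(\Gamma_1,\Gamma_3,\dots,\Gamma_{2r-1})$ is a continuous odd map into $\mathbb R^{rd}$. Since $rd\le L-2$, the Borsuk–Ulam theorem provides a zero $u$. If $r=0$, take any point of the sphere.

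Set $b=0$ and $a_y=u_ye_1$. These slopes are not all equal, and
$$\psi_{\theta_\tau}(x)-\psi_{\theta_{-\tau}}(x)=x^\top\big[\Gamma(\tau x_1u)-\Gamma(-\tau x_1u)\big]=O(|\tau|^{2r+1}).$$
Lemma 3 with $q=2r+1$ completes the proof. ∎
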